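\documentclass[12pt,letterpaper]{article}
\usepackage{times,amsmath,amssymb}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\hh}{\mathbb{H}}
\newcommand{\tcal}{\mathcal{T}}
\newcommand{\lcal}{\mathcal{L}}
\newcommand{\qcal}{\mathcal{Q}}
\newcommand{\ucal}{\mathcal{U}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\bfq}{\mathbf{q}}
\newcommand{\bflambda}{\boldsymbol{\lambda}}
\newcommand{\aml}{\mathrm{AML}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1:}}{\ $\blacksquare$\par\medskip}

\title{A Short Proof of the Shrinkage Effect\\ in Ancestral Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ancestral maximum likelihood (AML) fits a phylogeny, its branch lengths and its
ancestral sequences in a single maximization. Mossel, Roch and Steel proved that
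the method is statistically inconsistent: every tree has a box of branch lengths
on which AML returns a star once the sequences are long enough. We give a short,
self-contained proof of their theorem. When the short edges have length zero and
the others have any finite positive length, an entropy inequality and one
identity on three leaves show that the star is the only optimum. Continuity does
the rest. The argument covers any number of taxa, shows that shrinkage does not
require long branches, and carries over to symmetric models with more than two
states.
\end{abstract}

\section{Introduction}

The sequences at the interior vertices of an evolutionary tree are not observed.
Maximum likelihood deals with them by summation. \emph{Ancestral maximum
likelihood} (AML), proposed by Barry and Hartigan~\cite{barry}, treats them as
further parameters to be optimized. This leads to a combinatorial problem whose
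hardness and approximability are studied in~\cite{addario,alon}.

It also has a statistical price. Mossel, Roch and Steel~\cite{mrs} showed that on
any tree, for suitable branch lengths, AML eventually gives length zero to every
interior edge. Shaw, Dinh and Matsen~\cite{shaw} later obtained further
inconsistency results for four taxa.

The proof in~\cite{mrs} perturbs the uniform distribution on leaf states, which
corresponds to infinitely long pendant edges. At that distribution all spanning
trees on the taxa are tied for the optimum. One must therefore classify the
optima, which is done using minimal isolating sets and a result of Moulton and
Steel~\cite{moulton}. One must then break the tie, which is done by a Taylor
expansion of the entropy and a second optimization over spanning trees.

The purpose of this note is to remove both steps. We keep the pendant edges at
\emph{finite} length, so that there is no tie to begin with. Three elementary
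ideas are taken from~\cite{mrs}: extending equal sites in the same way, bounding
the score by subadditivity of entropy and examining the case of equality, and
perturbing a finite optimization problem. All three are carried out in full
below. What is new is the distribution that we perturb, together with the
observation that, there, a three-leaf correlation identity determines each
ancestral sequence directly. Identities of this kind are classical in the study
of hidden variables on trees (see e.g.~\cite{pearl}).

\subsection{Problem Statement}

\paragraph*{CFN model}
Let $[n]=\{0,\ldots,n-1\}$. Let $\tcal_n$ be the finite set of phylogenetic trees
with leaf set $[n]$; as usual, interior vertices have degree at least $3$. We
write the two states as $\pm1$, and call an element of $\{\pm1\}^{[n]}$ a
\emph{character}.

\begin{definition}[Cavender--Farris--Neyman Model]
Let $T=(V,E)\in\tcal_n$ and $\bfp\in[0,1/2]^E$. Take independent signs $X_0$ and
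$(\sigma_e)_{e\in E}$, with $X_0$ uniform and $\prob[\sigma_e=-1]=p_e$. For each
leaf $i$, let $X_i$ be $X_0$ times the product of the $\sigma_e$ on the path from
$0$ to $i$. We denote the law of the character $X$ by $\pi_\bfp$.
\end{definition}

\paragraph*{Ancestral Maximum Likelihood}
The data are $k$ characters, one per \emph{site}. Equivalently, each leaf carries
a sequence of length $k$. Logarithms are in base $2$, and $0\log0=0$.

\begin{definition}[AML]
Choose a tree $T'=(V',E')\in\tcal_n$, probabilities $\bfq\in[0,1/2]^{E'}$, and
sequences $\bflambda:V'\to\{\pm1\}^k$ agreeing with the data at the leaves, so as
to minimize
\[
\lcal(T',\bfq,\bflambda)
=-\sum_{e\in E'}\bigl(d_e\log q_e+(k-d_e)\log(1-q_e)\bigr).
\]
Here $d_e$ is the number of sites at which the two ends of $e$ differ.
\end{definition}
The estimator $\Phi_\aml$ takes any minimizer, contracts the edges with $q_e=0$,
and deletes those with $q_e=1/2$.

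\paragraph*{Consistency}
An estimator is \emph{consistent} if, for all $T$ and all $\bfp\in(0,1/2)^E$, its
output on $k$ independent samples from $\pi_\bfp$ converges almost surely to $T$
as $k\to\infty$.

\subsection{Main Result}

The \emph{star rooted at $0$} is the tree on vertex set $[n]$ in which $0$ is
joined to every other vertex. Given $T$, let $W$ be the set of its edges pendant
at the leaves $1,\ldots,n-1$.

\begin{theorem}[Shrinkage Effect]\label{thm:main}
Let $n\geq1$, $T=(V,E)\in\tcal_n$ and $0<a<b<1/2$. There is $\delta\in(0,1/2)$
such that the following holds for every $\bfp$ in the shrinkage zone
\[
\qcal_T=[a,b]^{W}\times(0,\delta)^{E\setminus W}.
\]
Almost surely, for all large $k$, the output of $\Phi_\aml$ on $k$ independent
samples from $\pi_\bfp$ is the star rooted at $0$, however ties are broken.
\end{theorem}

In particular, AML is not consistent. Every side of the box $\qcal_T$ is longer
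than $\beta=\frac12\min\{b-a,\delta\}$, so Theorem~\ref{thm:main} contains
\cite[Theorem~1]{mrs}. The zone constructed in~\cite{mrs} has $p_e$ close to
$1/2$ on $W$, whereas here $[a,b]$ is arbitrary.

\subsection{Organization}

Section~\ref{section:prelim} restates AML as a choice among finitely many
candidates, and Section~\ref{section:proof} proves Theorem~\ref{thm:main}. Two
extensions, which the theorem does not depend on, appear in
Section~\ref{section:remarks}.

\section{Preliminaries}\label{section:prelim}

\paragraph*{Entropy}
We write $H(\xi)$ for the entropy of a random variable with finitely many values,
and $H(t)=-t\log t-(1-t)\log(1-t)$ for $t\in[0,1]$. We use two textbook
facts~\cite[Chapter~2]{cover}. First, applying a function cannot increase
entropy. Second, $H(\xi_1,\ldots,\xi_m)\leq\sum_iH(\xi_i)$, with equality if and
only if the $\xi_i$ are mutually independent.

Fix $t\in[0,1]$. The function $q\mapsto-t\log q-(1-t)\log(1-q)$ is strictly
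decreasing for $q<t$ and strictly increasing for $q>t$. Its unique minimizer on
$[0,1/2]$ is thus $\min\{t,1/2\}$, and its minimum there is
\[
h(t)=H(\min\{t,1/2\}).
\]
This is the standard edge cost for AML (see~\cite{addario}, and~\cite{small} for
the truncation at $1/2$). Note that $h$ is continuous and that $h(t)\geq H(t)$,
with equality exactly when $t\leq1/2$.

\paragraph*{Candidates}
A \emph{candidate} is a tree $T'=(V',E')\in\tcal_n$ together with a map
$f:\{\pm1\}^{[n]}\to\{\pm1\}^{V'}$ that extends each character to all vertices.
There are finitely many candidates. For a random character $X$ with law $\pi$,
put $Y=f(X)$, and put $Y_e=Y_uY_v$ for each edge $e=(u,v)$. The \emph{score} of
the candidate is
\[
\hh_\pi(T',f)=\sum_{e\in E'}h\bigl(\prob[Y_e=-1]\bigr),
\]
which is continuous in $\pi$. We call the candidate \emph{copying} if
$f(x)_v=x_0$ for all characters $x$ and all interior vertices $v$. Whatever its
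tree, a copying candidate has score
\[
\hh^*_\pi=\sum_{i=1}^{n-1}h\bigl(\prob[X_i\neq X_0]\bigr).
\]

The next statement is a form of \cite[Proposition~1]{mrs} that applies to every
minimizer.

\begin{proposition}[Reduction to Candidates]\label{proposition:candidates}
Let $(T',\bfq,\bflambda)$ minimize $\lcal$, and let $X$ have the empirical law
$\hat\pi$ of the $k$ characters. Then some candidate $(T',f)$ minimizes
$\hh_{\hat\pi}$ over all candidates and satisfies
$q_e=\min\{\prob[Y_e=-1],1/2\}$ for all $e\in E'$.
\end{proposition}
\begin{proof}
With $T'$ and $\bfq$ fixed, $\lcal$ is a sum over sites, so at each site
$\bflambda$ is a cheapest extension of the character there. We may therefore use
a single extension $f(x)$ at all sites with character $x$, without changing
$\lcal$. (Extend unobserved characters arbitrarily.) For sequences given by any
candidate we have $d_e/k=\prob[Y_e=-1]$. The minimum of $\lcal$ over the edge
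probabilities is then $k$ times the score, and it is attained only at the stated
values. Both assertions now follow from optimality.
\end{proof}

\section{Proof}\label{section:proof}

We first solve the problem exactly when the edges outside $W$ have length zero.
We then observe that the solution survives small changes in the law of the
characters.

\subsection{Only Copying is Optimal}

\begin{proposition}[Only Copying is Optimal]\label{proposition:copy}
Let $\pi=\pi_\bfp$, where $0<p_e<1/2$ for $e\in W$ and $p_e=0$ for $e\notin W$.
Then every candidate with $\hh_\pi(T',f)\leq\hh^*_\pi$ is copying.
\end{proposition}
\begin{proof}
For $1\leq i\leq n-1$, the variable $Z_i=X_0X_i$ is the sign $\sigma_e$ of the
edge of $T$ pendant at $i$. Hence the $Z_i$ are independent with positive means,
and every character has positive probability. On the other hand, $Z_i$ is the
product of the $Y_e$ along the path from $0$ to $i$ in $T'$. So
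$Z=(Z_1,\ldots,Z_{n-1})$ is a function of $(Y_e)_{e\in E'}$, and
\begin{equation}\label{eq:chain}
\hh_\pi(T',f)\geq\sum_{e\in E'}H(Y_e)\geq H\bigl((Y_e)_{e\in E'}\bigr)
\geq H(Z)=\sum_{i=1}^{n-1}H(Z_i)=\hh^*_\pi.
\end{equation}
By assumption, equality holds throughout. Equality in the first step gives
$\expec Y_e\geq0$ for all $e$. Equality in the second says that the $Y_e$ are
mutually independent.

Let $v$ be an interior vertex of $T'$. Since $v$ has degree at least $3$, there
are leaves $i,j$ such that the paths from $v$ to $0$, $i$ and $j$ are
edge-disjoint. The products of the $Y_e$ along these paths,
\[
A=Y_vX_0,\qquad B=Y_vX_i,\qquad C=Y_vX_j,
\]
are independent, and $\expec A\geq0$. As $Z_i=AB$, $Z_j=AC$ and $Z_iZ_j=BC$, we get
\begin{equation}\label{eq:three}
\expec Z_i\;\expec Z_j=(\expec A)^2\,\expec B\;\expec C
=(\expec A)^2\,\expec[Z_iZ_j].
\end{equation}
But $\expec[Z_iZ_j]=\expec Z_i\,\expec Z_j>0$. Therefore $\expec A=1$, that is,
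$Y_v=X_0$ almost surely. Every character has positive probability, so
$f(x)_v=x_0$ for all $x$.
\end{proof}

\subsection{The Optimum is Stable}\label{section:stable}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\ucal$ be the set of laws $\pi$ on characters such that
\begin{enumerate}
\item[(i)] $\hh_\pi(T',f)>\hh^*_\pi$ for every candidate that is not copying;
\item[(ii)] $0<\prob[X_i\neq X_0]<1/2$ for $1\leq i\leq n-1$, where $X\sim\pi$.
\end{enumerate}
These are finitely many strict inequalities between continuous functions of
$\pi$, so $\ucal$ is open in the probability simplex. By
Proposition~\ref{proposition:copy}, $\pi_\bfp\in\ucal$ for all $\bfp$ in the
compact set $[a,b]^W\times\{0\}^{E\setminus W}$. Since $\pi_\bfp$ is continuous in
$\bfp$, there is $\delta\in(0,1/2)$ such that $\pi_\bfp\in\ucal$ for all
$\bfp\in\qcal_T$.

Fix such a $\bfp$. By the strong law of large numbers, almost surely the
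empirical law $\hat\pi$ lies in $\ucal$ for all large $k$. For such $k$, take any
minimizer $(T',\bfq,\bflambda)$ of $\lcal$. By (i), the candidate given by
Proposition~\ref{proposition:candidates} is copying. Hence $0<q_e<1/2$ on the
edges pendant at $1,\ldots,n-1$, by (ii), and $q_e=0$ on all other edges. So no
edge is deleted, and contraction leaves the star rooted at $0$.
\end{proof}

\section{Concluding remarks}\label{section:remarks}

\paragraph*{More states}
The case of $r>2$ states is raised as a question in~\cite{mrs}. For the symmetric
$r$-state model, which includes the Jukes--Cantor model, Theorem~\ref{thm:main}
holds with the same proof once $1/2$ is replaced by $1-1/r$ throughout. Take the
$r$-th roots of unity as states. Let $\sigma_e$ equal $1$ with probability
$1-p_e$, and each other root with probability $p_e/(r-1)$. Put $Z_i=X_i/X_0$, and
$Y_e=Y_v/Y_u$ for $e=(u,v)$ directed away from $0$. With $t=\prob[Y_e\neq1]$, the
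cost of $e$ becomes
\[
h(t)=\min_{0\leq q\leq1-1/r}\Bigl(-t\log\frac{q}{r-1}-(1-t)\log(1-q)\Bigr).
\]
It is continuous in $t$, and the minimum is attained only at $q=\min\{t,1-1/r\}$.
This cost is the cross-entropy of $Y_e$ with respect to the edge law of parameter
$q$. By Gibbs' inequality it is at least $H(Y_e)$, with equality only if $Y_e$ has
that law, in which case $\expec Y_e=1-rq/(r-1)\geq0$. So (\ref{eq:chain}) and its
consequences are unchanged. Finally, (\ref{eq:three}) holds for $A=Y_v/X_0$,
$B=X_i/Y_v$ and $C=X_j/Y_v$ once $Z_j$ and $C$ are replaced by their complex
conjugates. It again gives $\expec A=1$, and so $A=1$ almost surely.

\paragraph*{Arbitrarily long edges}
For two states, a little more work allows $[a,1/2)$ in place of $[a,b]$, which
covers the particular zone used in~\cite{mrs}. Ties now reappear, so we follow
the two-stage plan of that paper.

Suppose first that $p_e\in[a,1/2]$ on $W$ and $p_e=0$ elsewhere. Then
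(\ref{eq:chain}) still holds. In the case of equality, the independent signs
$Y_e$ determine $Z$ and have the same joint entropy as $Z$, so they jointly take
exactly $2^{n-1}$ values. Thus exactly $n-1$ of them are nonconstant, and the
rest equal $1$. Contracting the edges with $Y_e\equiv1$ merges no two leaves, and
so yields a tree on vertex set $[n]$. By the argument of
Section~\ref{section:stable}, there is $\delta>0$ such that, for
$\bfp\in[a,1/2)^W\times(0,\delta)^{E\setminus W}$, almost surely only candidates
of this kind minimize $\hh_{\hat\pi}$ for large $k$.

Root the contracted tree at $0$ and let $u(i)$ be the parent of $i$. The score is
$\sum_{i\geq1}h(\prob[X_i\neq X_{u(i)}])$. Decrease $\delta$ so that
$(1-2\delta)^{|E|}>1-2a$. If $i,j\geq1$ are distinct and $e$ is the edge of $T$
pendant at $i$, then under $\pi_\bfp$
\[
1>\expec[X_iX_0]>(1-2p_e)(1-2a)\geq\expec[X_iX_j]>0.
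\]
Hence $1>\expec[X_iX_0]>\expec[X_iX_j]>0$ under $\hat\pi$ as well, for large $k$.
Each term of the score is then minimized only by $u(i)=0$, and $\Phi_\aml$ returns
the star rooted at $0$.

\end{document}
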